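# What It Takes to Break the Lower Bound: Samples, Oracle Calls and Repeated Evaluations under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Zhou (2023) showed that the $T^{-\frac{p-1}{3p-2}}$ barrier for non-convex optimization with bounded $p$th moment noise, $p\in(1,2]$, can be broken when the objective is an expectation of smooth losses. Their method uses two further resources: it sees the gradient of each sample separately, and it evaluates each sample twice. We determine how far their rate can be improved and what each resource is worth.

Consider algorithms that draw $T$ samples, observe $Q\le T$ minibatch averages, and re-evaluate samples $R\le T$ times in total. With unit problem parameters, we prove that the minimax gradient norm is, up to constants depending only on $p$,
$$
Q^{-1/2}+T^{-\frac{p-1}{p}}+\min\left\{T_{\rm e}^{-1/4},\ \big(R(R+T_{\rm e})\big)^{-1/6}\right\},\qquad T_{\rm e}=T^{2-2/p}Q^{2/p-1}.
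$$
The lower bound covers randomized algorithms with adaptive, overlapping minibatches and access to function values. It shows that minibatch averaging destroys information when $p<2$, enough to restore the original barrier despite the structure. It also gives the exchange rate between new samples and repeated evaluations, and a threshold at which a constant factor in $R$ changes the sample complexity polynomially.

**Keywords:** non-convex stochastic optimization, heavy-tailed noise, lower bounds, variance reduction

## 1 Introduction

We study the search for an $\epsilon$-stationary point of a smooth function $F$ when the gradient noise has only a bounded $p$th moment. Write $q=p/(p-1)$. For a general unbiased oracle, the sample complexity is $\Theta(\epsilon^{-2-q})$ (Zhang et al., 2020). Minibatch normalized SGD attains it while observing only $O(\epsilon^{-2})$ averaged gradients and using each sample once (Hübler et al., 2025).

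Liu et al. (2023) considered $F(x)=\mathbb E f(x,\Xi)$ with $f(\cdot,\Xi)$ almost surely smooth. They obtained the rate $\widetilde O(T^{-\frac{p-1}{2p-1}})$, that is, $\widetilde O(\epsilon^{-1-q})$ samples, and asked whether it can be improved for $p<2$. Their method evaluates every sample at two consecutive iterates. The second evaluation is a resource in its own right, since it requires keeping the data and replaying its randomness.

> *Q1: What is the best rate under their assumptions, and how many repeated evaluations does a given rate require?*

Their method also clips each sample gradient separately. An optimizer usually receives only a minibatch average, from backpropagation or from an aggregation step. This costs nothing for the general oracle. With smooth losses, however, one outlier may conceal useful information in the rest of its batch.

> *Q2: Does the acceleration survive when only a limited number of minibatch averages can be observed?*

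### 1.1 Our Contributions

Theorems 1 and 2 answer both questions with one minimax rate in three budgets: $T$ samples, $Q$ calls and $R$ repeats. There is no logarithmic gap. At the extremes, the sample complexity is as follows.

| | $R=0$ | $R=T$ |
|---|---|---|
| $Q\asymp\epsilon^{-2}$ | $\epsilon^{-2-q}$ | $\epsilon^{-3}+\epsilon^{-q}$ |
| $Q=T$ | $\epsilon^{-4}+\epsilon^{-q}$ | $\epsilon^{-3}+\epsilon^{-q}$ |

Our main subject is the trade-off between these extremes.

For *Q1*, attaining the rate $T^{-\frac{p-1}{2p-1}}$ requires no repeats when $p\le3/2$, and $\Theta(T^{\frac{4p-5}{2p-1}})$ repeats when $p>3/2$.

For *Q2*, an algorithm without repeats must satisfy $Q^{2-p}T^{2p-2}\gtrsim\epsilon^{-4p}$. Thus, for $p<2$, no processing of minibatch averages can in general replace per-sample access. To our knowledge, no earlier lower bound gives a trade-off among these budgets.

### 1.2 Related Work

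**Lower bounds with heavy-tailed noise:** Under mean-squared smoothness, Fradin et al. (2025) obtain the complexity $\Theta(\epsilon^{-q}+\epsilon^{-2-q/2})$. Their upper bound already improves that of Liu et al. Jiang (2026) extends their lower bound to randomized algorithms and gives an adaptive method. These hard instances use rare samples with large smoothness constants, so they do not give the same bounds under almost-sure smoothness.

**Lower bounds with smooth samples:** Building on Carmon et al. (2020), Arjevani et al. (2023) prove the $\epsilon^{-3}$ bound under mean-squared smoothness. They leave open both almost-sure smoothness and the case of one evaluation per sample. Peng et al. (2026) settle individually smooth finite sums by making each component only weakly informative about a hidden direction.

We use that principle, together with the smooth gating and coupling arguments of Arjevani et al. Randomly placed coordinates appear in Jiang (2026). Zhang and Lin (2026) use Gaussian masking, with noise whose location changes discontinuously with the query. Smoothness rules out that mechanism here.

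**Variance reduction:** Our algorithm uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), and the normalized descent inequality of Cutkosky and Mehta (2020). Its estimators draw on nested and tree-based variance reduction (Zhou et al., 2018; Asi et al., 2021), multilevel Monte Carlo (Giles, 2008), and median-of-means estimation (Minsker, 2015).

## 2 Preliminaries

**Notations:** Norms are Euclidean, and $\wedge,\vee$ denote minimum and maximum. Constants $C$ and those in $O(\cdot)$ depend at most on $p$. Throughout, $q=p/(p-1)\ge2$.

We consider $F(x)=\mathbb E f(x,\Xi)$ on $\mathbb R^d$, which is problem P2 of Liu et al., under their four assumptions.

**(1) Initial gap:** $F(0)-\inf F\le\Delta$.

**(2) Unbiasedness:** $\mathbb E\nabla f(x,\Xi)=\nabla F(x)$.

**(3) Bounded $p$th moment:** $\mathbb E\|\nabla f(x,\Xi)-\nabla F(x)\|^p\le\sigma^p$ for all $x$.

**(4) Smooth samples:** $\nabla f(\cdot,\Xi)$ is $L$-Lipschitz almost surely.

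**Oracle model:** Let $\Xi_1,\dots,\Xi_T$ be i.i.d. A *call* specifies a point $x$ and a nonempty set $\mathcal B\subseteq\{1,\dots,T\}$. It returns
$$
\frac1{|\mathcal B|}\sum_{n\in\mathcal B}f(x,\Xi_n)\qquad\text{and}\qquad g_{\mathcal B}(x)=\frac1{|\mathcal B|}\sum_{n\in\mathcal B}\nabla f(x,\Xi_n).
$$
Every use of an index after its first use is a *repeat*. A $(T,Q,R)$-algorithm makes at most $Q$ calls and $R$ repeats, and outputs a point $\hat x$. It may be randomized and fully adaptive. The accelerated method of Liu et al. uses $T$ samples, $2T-1$ calls and $T-1$ repeats.

For $1\le Q\le T$, define $B=\lceil T/Q\rceil$ and the *effective sample size* $T_{\rm e}=Q(T/Q)^{2/q}$. Then
$$
Q\vee T^{2/q}\le T_{\rm e}\le QB^{2/q}\le2T_{\rm e}. \tag{1}
$$

**Fact (normalization).** For $\epsilon>0$, replacing $f(x,\Xi)$ by $L\epsilon^{-2}f(\epsilon x/L,\Xi)$ divides gradients by $\epsilon$. It changes $(L,\Delta,\sigma)$ to $(1,K,s)$, where
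$$
K=L\Delta/\epsilon^2,\qquad s=\sigma/\epsilon.
$$

## 3 Algorithms and Results

Both theorems concern the quantity
$$
\epsilon_\star=\sqrt{\frac{L\Delta}{Q}}+\frac{\sigma}{T^{1/q}}+\min\left\{\left(\frac{L\Delta\sigma^2}{T_{\rm e}}\right)^{1/4},\left(\frac{L\Delta\sigma}{\sqrt{R(R+T_{\rm e})}}\right)^{1/3}\right\}.
$$
The last entry is $+\infty$ when $R=0$.

### 3.1 The Lower Bound

**Theorem 1.** *For each $p\in(1,2]$ there is $c_p>0$ with the following property. Let $L,\Delta>0$, $\sigma\ge0$, $1\le Q\le T$ and $R\ge0$. In some finite dimension, every $(T,Q,R)$-algorithm has an instance satisfying Assumptions (1)–(4) on which*
$$
\Pr\left[\|\nabla F(\hat x)\|\ge c_p\big(\epsilon_\star\wedge\sqrt{L\Delta}\big)\right]\ge\tfrac13.
$$

Since the probability is a constant, the theorem limits both high-probability and in-expectation guarantees.

### 3.2 A Matching Algorithm

We describe the algorithm in normalized units, with $a=(p-1)/4$.

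> **Algorithm 1: Anchored Normalized SGD**
>
> **Input:** $x_0=0$, $n=\lceil K\rceil$, an integer $\rho\ge1$, and an anchor estimator.
>
> **for** $t=0,\dots,n-1$:
> - If $\rho$ divides $t$, let $d_t$ be the anchor estimate of $\nabla F(x_t)$.
> - Otherwise, take a set $\mathcal B$ of $\rho$ new samples and put $d_t=d_{t-1}+g_{\mathcal B}(x_t)-g_{\mathcal B}(x_{t-1})$.
> - Set $x_{t+1}=x_t-d_t/\|d_t\|$, with $0/0=0$.
>
> **Output:** $x_t$ for a uniformly random $t\in\{0,\dots,n-1\}$.

**Tree estimator.** This is used with $s\ge1$ and $\rho=\lceil s\rceil$. Let $d_0$ average $\lceil s^q\rceil$ gradients at $x_0$. At $t=j\rho>0$, let $2^l$ be the largest power of two dividing $j$, and put $t'=t-2^l\rho$. Set
$$
d_t=d_{t'}+g_{\mathcal B}(x_t)-g_{\mathcal B}(x_{t'}),
$$
where $\mathcal B$ consists of $\lceil\rho^22^{(1-2a)l}\rceil$ new samples.

**Layered estimator.** A *draw* consists of three new batches of size $B$, with averaged gradients $g_1,g_2,g_3$. Let $c(x)$ be the incenter of the triangle $g_1(x),g_2(x),g_3(x)$. It serves as a Lipschitz median (Lemma 11). Its bias is corrected by tracking the mean of $\zeta=g_1-c$ at several clipping levels.

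Put $v=1\vee2sB^{-1/q}$ and $u=\lceil\sqrt B\rceil$. Let $l_*\ge0$ be the least integer with $\rho2^{l_*}\ge n$. For $0\le l<l_*$, let $P_l$ be the projection onto the centered ball of radius $2^lv$. Set $P_{-1}=0$, $P_{l_*}=\mathrm{id}$, and
$$
h_l=P_l(\zeta)-P_{l-1}(\zeta),\qquad 0\le l\le l_*.
$$
At the start of iteration $t$, update an estimate $\hat h_l$ of each $\mathbb Eh_l$, always with new draws.

- *Reset.* If $\rho2^l$ divides $t$, let $\hat h_l$ be the average of $h_l(x_t)$ over $\lceil v^22^{(1-2a)l}\rceil$ draws. For $l=l_*$, use $\lceil v^q\rceil$ draws instead.
- *Correction.* Otherwise, if the time since the last reset is a multiple of $u2^l$, add to $\hat h_l$ the average of $h_l(x_t)-h_l(x_{t-u2^l})$ over $\lceil(\rho/u)2^{(1-a)l}\rceil$ draws.

The anchor estimate is $\sum_l\hat h_l$ plus the average of $c(x_t)$ over $\lceil v^2\rceil$ new draws.

**Theorem 2.** *Let $1\le Q\le T$ and $0\le R\le T$. With the choices in Appendix C, we obtain a $(T,Q,R)$-algorithm that, in every dimension and under Assumptions (1)–(4), satisfies*
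$$
\mathbb E\|\nabla F(\hat x)\|\le C_p\big(\epsilon_\star\wedge\sqrt{L\Delta}\big).
$$

We discuss four consequences, taking $L=\Delta=\sigma=1$.

**The limit of improvement.** With $Q=R=T$, the optimal rate is $T^{-1/3}+T^{-\frac{p-1}{p}}$. The exponent of Liu et al. is therefore optimal only at $p=2$.

**The value of a repeat.** With $Q=T$, the rate is
$$
T^{-1/q}+\min\{T^{-1/4},(RT)^{-1/6}\}.
$$
Up to $\sqrt T$ repeats give no gain in order. Beyond that point, the second term depends only on the product $RT$. Comparing with $T^{-\frac{p-1}{2p-1}}$ gives the repeat counts in Section 1.1.

**The price of averaging.** With $R=0$ and $T/Q=B$, the sample complexity is
$$
\Theta\big(\epsilon^{-q}+B\epsilon^{-2}+B^{2/p-1}\epsilon^{-4}\big).
$$
The factor $B^{2/p-1}$ disappears only for finite variance. If $Q=O(\epsilon^{-2})$, then $T\gtrsim\epsilon^{-2-q}$, which is the unstructured barrier.

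**A jump.** Let $4/3<p<2$ and $Q=C\epsilon^{-2}$, with $C$ large. With $R=C\epsilon^{-3}$ repeats, $O(\epsilon^{-3}+\epsilon^{-q})$ samples suffice. With $R\le c\epsilon^{-3}$ for a small constant $c$, Theorem 1 forces $T_{\rm e}\gtrsim\epsilon^{-3}$, and hence $T\gtrsim\epsilon^{-2-q/2}$. At $p=3/2$, a constant factor in $R$ separates $\epsilon^{-3}$ samples from $\epsilon^{-7/2}$.

## 4 Theoretical Analysis

This section proves Theorem 1. Lemmas 3–6 are proved in Appendix B, and Theorem 2 in Appendix C.

A standard hard instance moves its noise to whichever coordinate must be discovered next. Smooth samples cannot move large noise quickly. We therefore keep the noise in one block $x$ and reuse that block in every stage.

In stage $j$, the objective pulls $x$ toward a hidden *password* $\theta_j$. Only a query close to $\theta_j$ reveals the *key* $\kappa_j$, which lies in a separate block and opens the next stage. Two noises conceal the password. An additive heavy-tailed noise limits what first evaluations reveal. A smaller noise, independent across stages, limits what repeats reveal.

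Fix integers $m,D\ge1$ and reals $\rho,w\ge0$. A point is $z=(x,y_1,\dots,y_m)\in(\mathbb R^D)^{m+1}$. Passwords satisfy $\|\theta_j\|\le2$, and each key is a standard basis vector of $\mathbb R^D$.

Fix a smooth non-increasing function $\Gamma$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $|\Gamma'|\le2$. Let $\beta(t)=(1-t^2)_+^3$, $\Psi(x)=\Gamma(\|x\|/11)x$ and $\gamma_0=1$. For $1\le j\le m$, put
$$
r_j=\|y_j-\kappa_j\|,\quad \gamma_j=\Gamma(8r_j),\quad \pi_j=\Gamma(8\|x-\theta_j\|),\quad \omega_j=\gamma_{j-1}\Gamma\Big(2\sum_{i\ge j}\gamma_i\Big).
$$
For a numerical constant $A$ chosen in Appendix B, define
$$
F(z)=\frac{\|x\|^2}2+\sum_{j=1}^m\left[\frac{(\|y_j\|-1)_+^2}{2}-A\beta(2r_j)\right]-\sum_{j=1}^m\omega_j\Big[\langle\theta_j,\Psi(x)\rangle+\pi_j\beta(r_j/4)\Big]. \tag{2}
$$

A sample consists of independent $G,W_1,\dots,W_m\sim\mathcal N(0,I_D/D)$ and an independent scale $S=w\min\{1/U,B\}$, with $U$ uniform on $(0,1)$. Writing $\overline W=W\mathbf 1\{\|W\|\le2\}$, set
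$$
f(z,\Xi)=F(z)+S\langle G,x\rangle-\rho\sum_{j=1}^m\omega_j\langle\overline W_j,\Psi(x)\rangle. \tag{3}
$$

The first two lemmas verify the assumptions and exclude early stationary points. The constants $C_0\ge1$ and $c_0>0$ are numerical.

**Lemma 3.** *The instance satisfies Assumptions (1)–(4) with gap $C_0m$, smoothness $C_0(1+\rho)$ and noise level $C_0\rho+qwB^{1/q}$.*

**Lemma 4.** *If $r_m>1/2$, then $\|\nabla F(z)\|\ge c_0$.*

We next account for information. The samples first used in a call form that call's *group*. For a group of size $b$, its last $\lceil b/2\rceil$ members form its *reserve*.

We may assume that the members of each group receive their second use in increasing order of index. Indeed, conditionally on the replies, samples that have appeared in exactly the same calls are exchangeable. Relabeling them before each call therefore preserves the law of the run on every instance. In particular, if a reserve member has been reused, then more than half of its group has been reused.

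Draw the keys uniformly and the passwords from $\mathcal N(0,I_D/D)$, all independently. The *real run* uses the instance with passwords $\overline\theta_j$.

The *simulated run* uses the same randomness, omits all truncations, and keeps a stage counter $J$, initially $1$. It answers calls using (2)–(3) with $\pi_J$ replaced by zero, and with $\gamma_j$ and $\beta(2r_j)$ replaced by zero for all $j\ge J$. A call with $b$ new samples and $k$ old samples has *charge*
$$
\frac{b^2}{\sum_{n\in\text{reserve}}S_n^2}+\frac{2k}{\rho^2}. \tag{4}
$$
Here and below, $0/0=0$ and a positive number divided by zero is $+\infty$. After a call, if the charges in the current stage total at least $1$, the counter increases by one. The run *aborts* if the counter reaches $m+1$.

**Lemma 5.** *The expected total charge is at most $24Q/w^2+2R/\rho^2$.*

The law of $S$ is chosen for this lemma. Every batch of at most $B$ new samples has expected charge $O(w^{-2})$, so varying the batch size does not help.

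Call a point *safe* in stage $J$ if $\|x-\theta_J\|>1/4$ and $r_j>1/2$ for all $j\ge J$. All terms removed in the simulation vanish near a safe point.

**Lemma 6.** *As $D\to\infty$, the following holds with probability tending to one, uniformly over algorithms. Every simulated call is at a safe point, and, unless the run aborts, its output has $r_m>1/2$.*

**Lemma 7.** *Suppose $\min\{Q,\ 24Q/w^2+2R/\rho^2\}\le m/4$. For sufficiently large $D$, every $(T,Q,R)$-algorithm has an instance (2)–(3) on which its output has gradient norm at least $c_0$ with probability at least $1/2$.*

**Proof.** An abort requires at least $m$ calls and total charge at least $m$. By Lemma 5 and Markov's inequality, it has probability at most $1/4$.

With probability tending to one, none of the $m(T+1)$ truncations changes its vector. On this event and that of Lemma 6, induction over calls shows that the two runs agree until an abort. Lemma 4 gives a gradient norm of at least $c_0$ with probability at least $3/4-o(1)$. Averaging over passwords and keys yields a fixed instance. ∎

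**Proof of Theorem 1.** Let $\lambda>0$ be sufficiently small in terms of $p$. Normalize with $\epsilon=\frac\lambda3(\epsilon_\star\wedge\sqrt{L\Delta})$, so that $K\ge\lambda^{-2}$. It suffices to force a constant gradient norm.

Given $\rho$, take
$$
m=\left\lfloor\frac{K}{C_0^2(1+\rho)}\right\rfloor
$$
and replace $f(z,\Xi)$ in (3) by $\ell f(z/\ell,\Xi)$, where $\ell=C_0(1+\rho)$. This preserves gradient norms and the noise level. The smoothness becomes $1$ and the gap at most $K$.

*Case 1: $Q\le\lambda^2K$.* Take $\rho=w=0$. There is no noise, and $m\ge4Q$ for small $\lambda$. Lemma 7 applies.

*Case 2: $T^{1/q}\le\lambda s$.* Use instead the scalar losses $f_\pm(x,\Xi)=x^2/2\mp4T\Xi x$, with $\Xi\sim\mathrm{Bernoulli}(1/(4T))$. Their gap is $1/2$, and their noise level is at most $4T^{1/q}\le s$.

With probability at least $3/4$, all samples vanish and the replies do not depend on the sign. Every point is at distance at least $1$ from one of the minimizers $\pm1$. For one sign, the output therefore has gradient norm at least $1$ with probability at least $3/8$.

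*Case 3: neither inequality holds.* One of the three terms of $\epsilon_\star$ is at least $\epsilon/\lambda$, and it must be the third. Hence
$$
T_{\rm e}\le\lambda^4Ks^2,\qquad R(R+T_{\rm e})\le\lambda^6K^2s^2. \tag{5}
$$
By (1), we also have $T_{\rm e}>\lambda^2K$ and $T_{\rm e}>\lambda^2s^2$. Together with (5), these give
$$
s\ge1/\lambda,\qquad R\le\lambda^4K^2,\qquad R\le\lambda^3Ks.
$$
Choose $\rho=1\vee\frac{R}{\lambda^2K}$ and $w=\frac{s}{2qB^{1/q}}$. Then
$$
\rho\le\lambda s,\qquad \rho\le\lambda^2K,\qquad \rho T_{\rm e}\le\lambda^4Ks^2.
$$
For small $\lambda$, the noise level is at most $C_0\lambda s+s/2\le s$, and $m\ge K/(4C_0^2\rho)$. Finally, by (1),
$$
\frac{24Q}{w^2}+\frac{2R}{\rho^2}\le\frac{192q^2T_{\rm e}}{s^2}+\frac{2\lambda^2K}{\rho}\le(192q^2\lambda^4+2\lambda^2)\frac K\rho\le\frac m4.
$$
Lemma 7 completes the proof. ∎

## 5 Open Questions

Theorem 1 holds for every $R$, but our matching algorithm needs $R\le T$. We do not determine the trade-off for many passes over the data. Our upper bound is in expectation and uses the problem parameters, so the cost of high confidence or of unknown parameters in each budget remains to be found. We also do not know the corresponding three-budget rate in a fixed dimension.

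## A Technical Tools

**Lemma 8.** *For i.i.d. Euclidean random vectors,*
$$
\Big(\mathbb E\Big\|\frac1b\sum_{i=1}^bX_i-\mathbb EX_1\Big\|^p\Big)^{1/p}\le2b^{-1/q}(\mathbb E\|X_1\|^p)^{1/p}.
$$

**Proof.** Symmetrize with random signs $\varepsilon_i$, and use $\mathbb E_\varepsilon\|\sum\varepsilon_iX_i\|^p\le(\sum\|X_i\|^2)^{p/2}\le\sum\|X_i\|^p$. ∎

**Lemma 9 (Pinelis, 1994).** *Independent centered Euclidean vectors of norm at most $1$ satisfy $\Pr[\|\sum_{i=1}^bX_i\|\ge t\sqrt b]\le2e^{-t^2/2}$.*

**Lemma 10.** *Let $Z\sim\mathcal N(0,I/D)$. Observe $A_1Z,\dots,A_tZ$, where each matrix is a measurable function of the earlier observations. Given these observations, $Z$ is Gaussian with covariance $\Pi/D$, where $\Pi$ projects onto $\bigcap_i\ker A_i$.*

**Proof.** Given the first $i-1$ observations, $A_i$ is fixed. Apply the Gaussian conditioning formula and induct. ∎

The *incenter* of $v_1,v_2,v_3$ is $c=\sum\alpha_iv_i$, with $\alpha_i=\ell_i/P$. Here $\ell_i$ is the length of the side opposite $v_i$, and $P$ is the perimeter. If $P=0$, take $\alpha_i=1/3$.

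**Lemma 11.** *The incenter commutes with translations and satisfies $\|c\|\le2\operatorname{median}_i\|v_i\|$. If each vertex moves by at most $\eta$, the incenter moves by at most $7\eta$.*

**Proof.** The first claim is immediate. Every side has length at most $P/2$. If $\|v_1\|\le\|v_2\|\le\|v_3\|$, then
$$
\|c\|\le\|v_2\|+\alpha_3\|v_3-v_2\|\le\|v_2\|+\ell_3/2\le2\|v_2\|.
$$
For the last claim, write
$$
c-c'=\sum\alpha_i'(v_i-v_i')+\sum(\alpha_i-\alpha_i')(v_i-v_1).
$$
The first sum has norm at most $\eta$. The second has norm at most $6\eta$, because $P\sum|\alpha_i-\alpha_i'|\le\sum|\ell_i-\ell_i'|+|P-P'|\le12\eta$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 3

Fix a point and a unit direction $h=(h_x,h_1,\dots,h_m)$. Primes denote derivatives along $h$. We claim that, with a numerical constant,
$$
\sum_j\big(|\omega_j|+|\omega_j'|+|\omega_j''|\big)\le C. \tag{6}
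$$
Only indices with $\sum_{i\ge j}\gamma_i<1$ contribute. If there are any, they form a set $\{j_0,\dots,m\}$, and $\sum_{i\ge j_0-1}\gamma_i\le2$.

For $i\ge1$, the function $\gamma_i$ is nonnegative and has bounded Hessian. Hence $|\gamma_i'|\le C\sqrt{\gamma_i}\|h_i\|$ and $|\gamma_i''|\le C\|h_i\|^2$. Cauchy–Schwarz gives
$$
\sum_{i\ge j_0-1}\big(\gamma_i+|\gamma_i'|+|\gamma_i''|\big)\le C.
$$
By the product rule, the $j$th term of (6) is then at most $C(\gamma_{j-1}+|\gamma_{j-1}'|+|\gamma_{j-1}''|)$ for $j\ge j_0$. Summing proves (6).

The functions multiplied by $\omega_j$ in (2) and (3) have numerically bounded values, gradients and Hessians. By (6), so do the two weighted sums. Let $C_1$ bound the gradient of the last sum in (2), and set $A=C_1+1$.

The remaining terms of (2) are block-separable and have uniformly Lipschitz gradients. The term $S\langle G,x\rangle$ is linear. This proves the smoothness bound. The gap bound follows from $F(0)\le C$ and $F\ge-Am-C$.

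Unbiasedness follows from the symmetry of $G$ and $\overline W_j$. The last term of (3) has gradient norm at most $C\rho$. Finally, $\mathbb E\|G\|^p\le1$ and
$$
\mathbb ES^p=w^p\Big(B^{p-1}+\int_{1/B}^1t^{-p}\,dt\Big)\le qw^pB^{p-1}.
$$
Minkowski's inequality gives the noise bound. ∎

### B.2 Proof of Lemma 4

Call the derivative in the direction $(y_i-\kappa_i)/r_i$ *radial*. The function $\frac12(\|y_i\|-1)_+^2$ is convex and vanishes at $\kappa_i$. Its radial derivative is therefore at least $(r_i-2)_+^2/(2r_i)$.

Since $\gamma_m=0$, the largest $i$ with $\gamma_i>0$ satisfies $0\le i<m$.

Suppose first that $\gamma_i<1$. Then $i\ge1$ and $1/8<r_i<1/4$. The radial derivative of $-A\beta(2r_i)$ is at least $A$, so that of $F$ is at least $A-C_1=1$.

Now suppose $\gamma_i=1$, and let $j=i+1$. Then $\omega_j=1$ and all other weights vanish. Each weight takes values in $[0,1]$, so all their gradients vanish at this point. There are three possibilities.

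- If $\|x\|\ge11$, then $\pi_j$ vanishes near $x$. Since $\|\nabla\langle\theta_j,\Psi(x)\rangle\|\le10$, we get $\|\nabla_xF\|\ge1$.
- If $\|x\|<11$ and $\|x-\theta_j\|\ge1/8$, then $\nabla_xF=(1+\tau)(x-\theta_j)$ for some $\tau\ge0$. Its norm is at least $1/8$.
- If $\|x-\theta_j\|<1/8$, then $\pi_j=1$. Also $r_j>1/8$, since $\gamma_j=0$. All three terms contributing to the radial derivative in $y_j$ are nonnegative. The term $-\beta(r_j/4)$ contributes at least a positive numerical constant when $r_j\le3$. The convex term contributes at least $1/6$ when $r_j\ge3$. ∎

### B.3 Proof of Lemma 5

The second terms in (4) total at most $2R/\rho^2$. For the first terms, assume $w>0$, since otherwise there is nothing to prove. Put $X_n=\min\{1/U_n,B\}$. For $1\le b\le B$,
$$
\mathbb E\frac{b^2}{\sum_{n\le b}X_n^2}\le b^2\Big(\mathbb E\min_{n\le b}U_n^2+B^{-2}\Big)\le3.
$$
For general $b$, split the indices into $\lceil b/B\rceil$ parts of size at most $B$. The inequality $(\sum b_i)^2/\sum V_i\le\sum b_i^2/V_i$ bounds the same expectation by $3\lceil b/B\rceil$.

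A group's scales are independent of the history that selected it, and its reserve contains at least half of it. The first term in (4) thus has conditional expectation at most $12(1+b/B)/w^2$. Summing over calls gives at most $12(Q+T/B)/w^2\le24Q/w^2$. ∎

### B.4 Proof of Lemma 6

**Keys.** While $J\le j$, the simulated run does not depend on $\kappa_j$. A point is within distance $1/2$ of at most one basis vector. A union bound shows that some call or the output has $r_j\le1/2$ while $J\le j$ with probability at most $m(Q+1)/D$.

**Passwords.** Condition on the algorithm's seed, all keys and all scales. Let $Z$ collect the Gaussian vectors $\theta_j,W_{n,j},G_n$. Add $\theta_j$ to the observations when stage $j$ ends. Every observation is then affine in $Z$, with coefficients determined by earlier observations, so Lemma 10 applies.

Fix the history just before a call in stage $J$. The charges so far in this stage total less than $1$. Let $V\subseteq\mathbb R^D$ be the orthogonal complement of the $x$-parts of all earlier queries. Then $\dim V\ge D-Q$. For each $e\in V$, we construct a shift of $Z$ that adds $e$ to $\theta_J$ and changes no observation.

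Call a group introduced in this stage *exposed* if one of its reserve members has been reused. Let $\mathcal R$ consist of all samples reused in this stage and all members of exposed groups. More than half of each exposed group has been reused, so $|\mathcal R|$ is at most twice the number of repeats in this stage.

Add $e$ to $\theta_J$, and add $-e/\rho$ to $W_{n,J}$ for every $n\in\mathcal R$. The simulated loss of sample $n$ involves $\theta_J$ only through
$$
-\gamma_{J-1}\langle\theta_J+\rho W_{n,J},\Psi(x)\rangle.
$$
Hence the losses of samples in $\mathcal R$ do not change.

The only other samples used in this stage belong to unexposed groups and were used once. Consider such a group, of size $b$, and the call that introduced it. Since $e$ is orthogonal to that call's $x$, the value and the $y$-gradient do not change. The sum of the $x$-gradients changes by $-\alpha e$, where $0\le\alpha\le b$ does not depend on $e$. Cancel this change by adding
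$$
\frac{\alpha S_n}{\sum_{i\in\text{reserve}}S_i^2}\,e
$$
to $G_n$ for each reserve member $n$. The value is again unchanged by orthogonality. Reserve members appear in no other call. Observations from earlier stages involve none of the shifted vectors.

We have obtained a linear map $\Lambda$ from $V$ into the common kernel of the observations. Each block of $\Lambda e$ is a scalar multiple of $e$. Thus $\|\Lambda e\|^2=\mu\|e\|^2$, where, by (4),
$$
1\le\mu\le1+\frac{|\mathcal R|}{\rho^2}+\sum_{\text{unexposed groups}}\frac{b^2}{\sum_{i\in\text{reserve}}S_i^2}<2.
$$

By Lemma 10, conditionally on the history we can write $\theta_J=\theta'+\xi/\sqrt\mu$. Here $\xi$ is a centered Gaussian on $V$ with covariance $I_V/D$, independent of $\theta'$. The next query is determined by the history.

Among balls of a given radius, a centered Gaussian gives the largest mass to the centered one (Anderson's inequality). Therefore
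$$
\Pr\big[\|x-\theta_J\|\le1/4\mid\text{history}\big]\le\Pr[\|\xi\|^2\le1/8]\le\Pr[\chi^2_{D-Q}\le D/8].
$$
The right side tends to zero as $D\to\infty$. A union bound over the $Q$ calls finishes the proof. ∎

## C Proof of Theorem 2

We work in normalized units with $K\ge1$. All update times are deterministic, and all evaluation points are determined before the corresponding new samples are drawn. Moment bounds at fixed points therefore apply conditionally on the past.

Smoothness gives
$$
F(x_{t+1})\le F(x_t)-\|\nabla F(x_t)\|+2\|d_t-\nabla F(x_t)\|+\tfrac12.
$$
After summing, it suffices to prove $\mathbb E\|d_t-\nabla F(x_t)\|=O(1)$ within the budgets.

Between anchors, the error gains fewer than $\rho$ martingale increments, each with second moment at most $1/\rho$. They add at most $1$ to its expected norm. These steps use $O(n)$ calls and $O(n\rho)$ samples and repeats, and they are absent when $\rho=1$. It remains to analyze the anchors.

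**Lemma 12.** *With the tree estimator, anchor errors are $O(1)$ in expectation. The algorithm uses $O(n)$ calls, $O(n\rho+s^q)$ samples and $O(n\rho)$ repeats.*

**Proof.** Lemma 8 bounds the initial error by $2$. At level $l$, a centered one-sample difference has norm at most $2\rho2^l$ and $p$th moment at most $(2\rho)^p$. Its second moment is therefore at most
$$
4\rho^22^{(2-p)l}=4\rho^22^{(1-4a)l}.
$$
The batch error has expected norm at most $2\cdot2^{-al}$. The links from an anchor back to $0$ use each level at most once, so their errors sum to $O(1)$.

At most $n/(\rho2^l)$ anchors have level $l$. They use $O(n\rho2^{-2al})$ samples and repeats, and two calls each. Sum over $l$. ∎

**Lemma 13.** *With the layered estimator, anchor errors are $O(1)$ in expectation. Put $H=nv^2/\rho+v^q$. The algorithm uses $O(n+n\rho/B+H)$ calls, $O(n\rho+BH)$ samples and $O(n\rho)$ repeats. It uses no repeats when $\rho=1$.*

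**Proof.** Write $\xi_i=g_i-\nabla F$. Lemma 8 gives $\mathbb E\|\xi_i\|^p\le v^p$, so
$$
\Pr[\operatorname{median}_i\|\xi_i\|>t]\le3(v/t)^{2p}.
$$
Since $2p>2$, Lemma 11 yields $\mathbb E\|c-\nabla F\|^2=O(v^2)$. The average of $c$ at an anchor thus estimates $\mathbb Ec$ with expected error $O(1)$.

Next, $\|\zeta\|\le2\max_i\|\xi_i\|$, so $\mathbb E\|\zeta\|^p\le12v^p$. It follows that
$$
\mathbb E\|h_l\|^2\le12v^22^{(1-4a)l}\quad(l<l_*),\qquad \mathbb E\|h_{l_*}\|^p\le12v^p.
$$
A reset therefore has expected error $O(2^{-al})$ for $l<l_*$. For $l=l_*$, its expected error is $O(1)$ by Lemma 8.

By Lemma 11, $\zeta$ is a Lipschitz function of $(\xi_1,\xi_2,\xi_3)$. Each $\xi_i(x)-\xi_i(y)$ averages $B$ independent centered vectors of norm at most $2\|x-y\|$. Lemma 9 then bounds every moment of
$$
\sqrt B\,\|\zeta(x)-\zeta(y)\|/\|x-y\|
$$
by a constant depending only on its order.

The layer $h_l$ is a $2$-Lipschitz function of $\zeta$. For $l\ge1$, it vanishes when $\|\zeta\|\le2^{l-1}v$. Thus $h_l(x)-h_l(y)$ is nonzero with probability $O(2^{-pl})$, and this bound is trivial for $l=0$. Since $1+3a<p$, Hölder's inequality gives
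$$
\mathbb E\|h_l(x)-h_l(y)\|^k\le C\,2^{-(1+3a)l}\Big(\frac{\|x-y\|}{\sqrt B}\Big)^k,\qquad k=1,2. \tag{7}
$$

Fewer than $\rho/u$ corrections occur between resets. By (7) with $k=2$, each has variance $O((u/\rho)2^{-2al})$. Their errors are martingale increments, so the accumulated expected error is $O(2^{-al})$.

The last update of $\hat h_l$ is always fewer than $u2^l$ steps old. By (7) with $k=1$, the mean of $h_l$ has moved by $O(2^{-3al})$ since then. Summing over layers and using $\nabla F=\mathbb Ec+\sum_l\mathbb Eh_l$ proves the error bound.

For the costs, the averages of $c$ and the single reset of layer $l_*$ use $O(H)$ draws. A layer $l<l_*$ has at most $2n/(\rho2^l)$ resets, which use $O(nv^22^{-2al}/\rho)$ draws. These sum to $O(H)$. None of these draws is evaluated twice.

Corrections occur only if $\rho>u$. They then use
$$
O\Big(\sum_l\frac n{u2^l}\cdot\frac\rho u\,2^{(1-a)l}\Big)=O(n\rho/B)
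$$
draws. Each draw takes $3B$ samples, at most six calls, and at most $3B$ repeats. ∎

**Proof of Theorem 2.** Normalize with $\epsilon=\epsilon_\star/\lambda$, where $\lambda\in(0,1)$ is sufficiently small in terms of $p$. If $K<1$, output $0$. In the original units, its gradient norm is at most $\sqrt{2L\Delta}$, which proves the claim in this case.

Otherwise, $n\le2K$, $K\le\lambda^2Q$ and $s^q\le\lambda^qT$. Put
$$
\rho_0=1\vee\left\lceil\frac{Ks^2}{\lambda T_{\rm e}}\right\rceil.
$$
By (1), $v^2\le1+4s^2Q/T_{\rm e}$. Also $v^q\le1+(2s)^qQ/T$. Hence $H=O(\lambda Q)$ and $BH=O(\lambda T)$ when $\rho=\rho_0$.

If $\rho_0=1$, use the layered estimator with $\rho=1$. It takes $O(\lambda Q)$ calls, $O(\lambda T)$ samples and no repeats.

If $\rho_0>1$, then $Ks^2>\lambda T_{\rm e}\ge\lambda Q$, so $s>1$. The minimum in $\epsilon_\star$ is at most $\lambda\epsilon$, while its first entry exceeds $\lambda\epsilon$. Its second entry therefore gives
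$$
K^2s^2\le\lambda^6R(R+T_{\rm e}).
$$

- If $R\le T_{\rm e}$, use the layered estimator with $\rho=\rho_0$. Then $K\rho\le2K^2s^2/(\lambda T_{\rm e})\le4\lambda^5R$.
- If $R>T_{\rm e}$, use the tree estimator with $\rho=\lceil s\rceil$. Then $K\rho\le2Ks\le3\lambda^3R$.

Since $R\le T\le BQ$, both choices use $O(\lambda Q)$ calls, $O(\lambda T)$ samples and $O(\lambda R)$ repeats.

For small $\lambda$, all three budgets are met. Lemmas 12 and 13 give an expected gradient norm of $O(1)$ in normalized units, hence $O(\epsilon_\star)$ in the original units. Finally, $K\ge1$ implies $\epsilon_\star\le\sqrt{L\Delta}$, which completes the proof. ∎
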